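# Annealed Competitive Learning Vector Quantization: near-optimal quantizers in polynomial time in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competitive Learning Vector Quantization (CLVQ) and its batch version (ACLVQ) can remain trapped far from an optimal quantizer. We prove that annealed versions of both reach a nearly optimal quantizer in polynomial time. Fix the dimension $d$ and $\varepsilon\in(0,1/2]$. For every distribution on the unit cube, every size $n\ge2$ and every initial quantizer, the final distortion is, with probability at least $1-\eta$, at most $\eta$ plus $1+\varepsilon$ times the optimal distortion with $\lfloor(1-\varepsilon)n\rfloor$ points. The number of steps is polynomial in $n/\eta$, with a degree depending on $d$ and $\varepsilon$. The first algorithm adds Gaussian noise to the CLVQ. The second is a randomized ACLVQ with an acceptance test, in which the batch size acts as the inverse temperature. The key fact is geometric: a local minimum that fails this comparison can be escaped across a barrier of relative height $O(1/n)$. For nonsingular distributions with a moment of order $2+\delta$ and large $n$, the algorithms come within a factor $1+\varepsilon$ of the optimum with the same number of points.

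*Keywords:* Optimal quantization, Stochastic algorithms, Simulated annealing, Local minima, Batch size.

*2020 MSC:* 94A29, 62L20, 60J20, 68W25, 90C26

## 1. Introduction

Vector quantization approximates a distribution on $\mathbb R^d$ by $n$ points so as to minimize the mean squared error, or distortion. The theory is presented in [9]. For an empirical distribution this is the $k$-means problem, which is NP-hard already in the plane [16].

In practice quantizers are computed by Lloyd's method or by stochastic algorithms such as the *Competitive Learning Vector Quantization* (CLVQ). The general convergence theorems for the latter concern stationary quantizers; see for instance [3, 6, 17]. They do not say how good the limit is.

Salomón, Fort and Lozada Chang [19] introduced the *Average Competitive Learning Vector Quantization* (ACLVQ), which draws $N$ samples per iteration and moves each point toward the mean of the samples it wins. They note that convergence to an optimal quantizer is not guaranteed. They also report that large batches make trapping in local minima more likely, and they raise the question of adapting $N$ during the run.

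Adding noise is a classical remedy, used for quantizers in [21]. The general theory of annealing gives global convergence under logarithmic cooling [8, 11], and the general finite-time bounds are exponential in the number of variables [18], here $dn$. Polynomial guarantees exist for particular problems, such as matching [20]. For $k$-means in fixed dimension, approximation schemes are known that search over exchanges of several centres [1, 4, 7]. To our knowledge, no such guarantee was known for a gradient or annealing method.

We prove one for two algorithms, in any fixed dimension and for every distribution on a cube. The output is compared with the best quantizer having a fraction $\varepsilon$ fewer points. The first algorithm is the CLVQ with Gaussian noise. The second is a randomized ACLVQ whose invariant law is exactly a Gibbs law, with inverse temperature proportional to $N$. For it the batch schedule is simple: start with a small $N$ and double it at regular intervals. Both results rest on a bound for the depth of poor local minima, and neither requires the algorithm to reach equilibrium.

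Several tools come from earlier work. The separator in Lemma 3.2 is that of [2], and its use to find exchanges with a surplus of points follows [1]. The reassignment in Lemma 3.1 is standard [14]. What we add to these is a bound on the barrier crossed when the points move one at a time. Entropy dissipation was used to obtain local equilibrium in [10, 12], and to study slowly mixing algorithms in [15]. We combine it with canonical paths [13]. The Poisson batch is an auxiliary variable of the kind used in [22], and the comparison with a diffusion follows the approach of [5, 18].

Section 2 presents the algorithms and the results, and Section 3 proves them. Section 4 treats large $n$ and unbounded distributions. Section 5 discusses the limitations. A discretization estimate is left to the Appendix.

## 2. The Annealed Competitive Learning Vector Quantization

### 2.1. Quadratic vector quantization

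Let $\mathbb P$ be any probability distribution on $\Lambda=[0,1]^d$. For a finite nonempty set $S$ put

$$D(S)=\int \operatorname{dist}(\xi,S)^2\,\mathbb P(d\xi),\qquad D_n^*=\min_{|S|\le n}D(S).$$

An $n$-quantizer is a vector $x=(x_1,\dots,x_n)\in\Lambda^n$, and $D(x)\le d$ is the distortion of its set of points. A sample is *won* by its nearest point, with ties going to the smallest index.

Throughout, $n\ge2$, the parameters $\varepsilon,\eta$ lie in $(0,1/2]$, and $n_\varepsilon=\lfloor(1-\varepsilon)n\rfloor$.

**Definition 2.1.** *An $n$-quantizer $x$ is $(\varepsilon,\eta)$-optimal if $D(x)\le(1+\varepsilon)D^*_{n_\varepsilon}+\eta$.*

**Definition 2.2.** *A relocation moves one point of a quantizer to a new position in $\Lambda$. Its height is the distortion of the other $n-1$ points.*

Whatever route the moving point follows, the distortion never exceeds the height.

**Theorem 2.1. Depth of the local minima.** *There is an integer $s=s(d,\varepsilon)$ with the following property, for all $\mathbb P$ and $n$. If $D(x)>(1+\varepsilon)D^*_{n_\varepsilon}$, then at most $s$ relocations, each of height at most $(1+s/n)D(x)$, lead from $x$ to a quantizer $x'$ with*

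$$D(x')\le\Big(1-\frac1{sn}\Big)D(x).$$

### 2.2. The Competitive Learning Vector Quantization with noise

Given a batch of samples, let $N_i$ be the number won by $x_i$ and $\widetilde\xi_i$ their mean. Set $\widetilde\xi_i=x_i$ if $N_i=0$. The ACLVQ with gain $\gamma$ replaces $x_i$ by $x_i-\gamma(x_i-\widetilde\xi_i)$. The CLVQ is the case of a single sample.

Let $F$ replace each coordinate of a vector by its distance to $2\mathbb Z$. This map reflects $\mathbb R^d$ into $\Lambda$.

**Noisy CLVQ scheme** (one iteration at inverse temperature $\beta$).

1. Draw $N$ independent samples from $\mathbb P$.
2. Compute the $N_i$ and $\widetilde\xi_i$ (*competitive phase*).
3. With independent standard Gaussian vectors $Z_i$, update all the points (*learning phase*):
$$x_i\leftarrow F\Big(x_i-\gamma\frac{N_i}{N}(x_i-\widetilde\xi_i)+\sqrt{\gamma/\beta}\,Z_i\Big).$$

For $N=1$ this is the CLVQ with reflected noise. For $N>1$ the gain of each point is weighted by its share of the batch.

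**Theorem 2.2. Noisy CLVQ convergence.** *There are integers $C,p,q$, depending only on $d$ and $\varepsilon$, with the following property. Let $M=2^J\ge C(n/\eta)^2$ and $\gamma=M^{-p}$. Run $M^q$ iterations at each of the values $\beta=1,2,4,\dots,M$ in turn. For every $\mathbb P$, every $N\ge1$ and every initial quantizer, the last iterate is $(\varepsilon,\eta)$-optimal with probability at least $1-\eta$.*

### 2.3. The Annealed Average Competitive Learning Vector Quantization

The second algorithm keeps the unweighted averages of the ACLVQ and is cooled only through the batch size. Its points lie on the grid $\Lambda_M=\{0,1/M,\dots,(M-1)/M\}^d$. Put

$$r_x(\xi)=1-\frac{\operatorname{dist}(\xi,x)^2}{2d}\in[1/2,1].$$

**Annealed ACLVQ scheme** (one iteration with mean batch size $N$).

1. Draw a Poisson number, with mean $N$, of independent samples from $\mathbb P$.
2. Find the winners and retain each sample $\xi$ independently with probability $r_x(\xi)$ (*competitive phase*). Call the retained batch $\omega$.
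3. Draw a gain $\gamma$ uniformly in $(0,1)$, and a uniform random order of the indices.
4. For each $i$ in this order, do the following (*learning phase*).
   - Compute $N_i$ and $\widetilde\xi_i$ from $\omega$ and the current $x$.
   - Propose $y\in\Lambda_M$ with probability
   $$g_i(x,y)\ \propto\ \exp\Big(-\frac{\max(N_i,1)}{2d\gamma(2-\gamma)}\,\big|y-x_i+\gamma(x_i-\widetilde\xi_i)\big|^2\Big).$$
   - Let $x'$ be $x$ with $x_i$ replaced by $y$. Accept $x'$ with probability
   $$\min\Big(1,\ \frac{g_i(x',x_i)}{g_i(x,y)}\prod_{\xi\in\omega}\frac{r_{x'}(\xi)}{r_x(\xi)}\Big).$$

The proposal is a Gaussian perturbation of the ACLVQ step. The acceptance test uses the same batch, so the distortion itself is never evaluated.

**Theorem 2.3. Annealed ACLVQ convergence.** *There is $C=C(d,\varepsilon)$ with the following property. Let $M=2^J\ge C(n/\eta)^2$ and $K\ge M^C$. Run $K$ iterations with $N=2d\cdot2^j$, successively for $j=0,\dots,J$. For every $\mathbb P$ and every initial quantizer in $\Lambda_M^n$, the last iterate is $(\varepsilon,\eta)$-optimal with probability at least $1-\eta$.*

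With the smallest admissible parameters, both algorithms use an expected number of samples and operations that is polynomial in $n/\eta$. The proofs are given in the next section.

## 3. Convergence of the annealed algorithms

### 3.1. Preliminaries

The first lemma finds points that are cheap to remove.

**Lemma 3.1.** *Let $U,V$ be finite nonempty sets. For $u\in U$ let $\nu(u)$ be a nearest point of $V$, and put $V_0=\nu(U)$. Then*

$$\sqrt{D(V_0)}\le2\sqrt{D(U)}+\sqrt{D(V)}.$$

*Moreover, there are weights $w(v)\ge0$, $v\in V$, with sum $D(V_0)$, such that*

$$D(V\setminus R)\le D(V)+\sum_{v\in R}w(v)\qquad\text{for all }R\subset V\setminus V_0.$$

*Proof.* If $u$ is a nearest point of $U$ to $\xi$, then

$$|\xi-\nu(u)|\le|\xi-u|+\operatorname{dist}(u,V)\le2\operatorname{dist}(\xi,U)+\operatorname{dist}(\xi,V).\tag{1}$$

Minkowski's inequality gives the first claim. For the second, let $w(v)$ be the $\mathbb P$-integral of $\operatorname{dist}(\xi,V_0)^2$ over the Voronoï cell of $v$ in $V$. □

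The second lemma splits the comparison of two quantizers into exchanges of bounded size.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is $s_0=s_0(d,\delta)$ with the following property. For finite nonempty $S,O\subset\Lambda$ there are nonempty sets $S^1,\dots,S^L\subset\Lambda$, with $L\le|S|+|O|$ and $|S^j\triangle S|\le s_0$, such that*

$$\sum_j\big(D(S^j)-D(S)\big)\le D(O)-D(S),$$

$$\sum_j\big(|S^j|-|S|\big)\le|O|-|S|+\delta(|S|+|O|).$$

*Proof.* Fix a large integer $k\ge4$, and suppose that $W=S\triangle O$ has at least $k$ points. Let $B(c,r)$ be a smallest closed ball containing at least $k$ points of $W$. Covering $B(c,3r)$ by balls of radius $r/2$ shows that it contains at most $C_dk$ points of $W$.

Put $\alpha=k^{-1/d}$. By averaging over $t\in[r,2r]$, we find a closed ball $B=B(c,t)$ such that at most $2\alpha C_dk$ points of $W$ lie within $\alpha r$ of $\partial B$. Let $Z$ consist of these points and of the projection onto $\Lambda$ of an $\alpha r$-net of $\partial B$. We can arrange that $|Z|\le C_d'k^{1-1/d}$. Choose $k$ so that this bound is at most $\delta k/4$.

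If $\xi\in\Lambda$, $v\in W$, and exactly one of them lies in $B$, then

$$\operatorname{dist}(\xi,Z)\le|\xi-v|.\tag{2}$$

This is clear if $v\in Z$. Otherwise the segment $[\xi,v]$ meets $\partial B$ at a point $z$ with $|z-v|>\alpha r$. Some point of the net is then within $|\xi-z|+\alpha r\le|\xi-v|$ of $\xi$, and projection onto $\Lambda$ does not increase this distance.

Now exchange the contents of $B$:

$$S'=(S\setminus B)\cup(O\cap B)\cup Z,\qquad O'=(O\setminus B)\cup(S\cap B)\cup Z.$$

Both sets contain $S\cap O$. By (2), for $\xi\in B\cap\Lambda$,

$$\operatorname{dist}(\xi,S')\le\operatorname{dist}(\xi,O),\qquad\operatorname{dist}(\xi,O')\le\operatorname{dist}(\xi,S).$$

For $\xi\in\Lambda\setminus B$ the same inequalities hold with their right sides interchanged. Therefore

$$D(S')-D(S)\le D(O)-D(O'),\qquad|S'|-|S|\le|O|-|O'|+\delta k/2.\tag{3}$$

Also $|S'\triangle S|\le(C_d+1)k$ and $|O'\triangle S|\le|W|-k/2$.

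Record $S'$ as $S^1$ and repeat the construction with the pair $(S,O')$. After at most $2|W|/k$ steps, the second set differs from $S$ in fewer than $k$ points. Record it as $S^L$. Summing (3) proves both inequalities. □

### 3.2. Proof of Theorem 2.1

By continuity and compactness we may assume that the points of $x$ are distinct. Let $S$ be their set. Let $O\subset\Lambda$ attain $D^*_{n_\varepsilon}$, with $|O|\le n_\varepsilon$. Write $D=D(S)$ and $u=D/n$. The hypothesis gives $D(O)\le(1-\varepsilon/2)D$.

In Steps 1 and 2 we assume $n>n_0$, for a sufficiently large $n_0(d,\varepsilon)$.

*Step 1: a better quantizer that differs from $S$ in few points.* Take $s_0$ from Lemma 3.2 with $\delta=\varepsilon/8$. Put $\theta=\varepsilon/(8s_0^2)$ and

$$\Psi(U)=D(U)+u\,e^{\theta(|U|-n)}.$$

Suppose that

$$\big||U|-n\big|\le\varepsilon n/2,\qquad D(U)\ge(1-\varepsilon/4)D.\tag{4}$$

Apply Lemma 3.2 to $(U,O)$. It gives at most $2n$ sets $U^j$. Their changes of distortion sum to at most $-\varepsilon D/4$, and their changes of cardinality sum to at most $-\varepsilon n/4$. Since $e^z-1\le z+z^2$ for $|z|\le1$,

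$$\sum_j\big(e^{\theta(|U^j|-|U|)}-1\big)\le-\theta\varepsilon n/4+2n\theta^2s_0^2=0.$$

Hence $\Psi(U^j)\le\Psi(U)-\varepsilon u/8$ for some $j$.

Define

$$G=1+\sup_{m\ge0}\big(9m/\varepsilon-e^{\theta m}\big)_+,\qquad T=\lceil8(G+1)/\varepsilon\rceil.$$

Starting from $S$, for which $\Psi(S)=D+u$, make $T$ such improvements. Stop earlier if the second condition in (4) fails. The first condition holds throughout because $n$ is large. We end with a set $U$ such that

$$|U\triangle S|\le Ts_0,\qquad\Psi(U)\le D-Gu.$$

After an early stop, the last inequality follows from $\Psi(U)\le D-\varepsilon nu/4+ue^{\theta Ts_0}$ and $n>n_0$.

If $|U|\le n$, put $S'=U$. Otherwise let $m=|U|-n$ and apply Lemma 3.1 to $(O,U)$. At least $\varepsilon n+m$ points of $U$ lie outside $\nu(O)$, and their total weight is at most $9D$. Obtain $S'$ by deleting the $m$ lightest, at a cost of at most $9mu/\varepsilon$. In both cases, by the choice of $G$,

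$$|S'|\le n,\qquad D(S')\le D-u,\qquad|S'\triangle S|\le s_1:=2Ts_0.$$

*Step 2: a low route from $S$ to $S'$.* Apply Lemma 3.1 to $(O,S)$, obtaining $S_0\subset S$ and weights $w$ of sum at most $9D$. Apply it again to $(S_0,S')$, obtaining $S_0'\subset S'$ and weights $w'$ of sum at most $49D$.

Each point of $S_0\cap S'$ is its own nearest point in $S'$. Thus $|S_0\cup S_0'|\le|O|+s_1$, and

$$\big|(S\cap S')\setminus(S_0\cup S_0')\big|\ge\varepsilon n-2s_1\ge\varepsilon n/2\ge s_1.$$

Let $l=|S'\setminus S|$, so that $l\le|S\setminus S'|\le s_1$. Let $R$ consist of the $l$ points of the set just displayed with the smallest values of $w+w'$. Then

$$\max\big(D(S\setminus R),\,D(S'\setminus R)\big)\le D+116\,s_1u/\varepsilon.\tag{5}$$

First relocate the points of $R$, one at a time, to the positions $S'\setminus S$. The positions $S\setminus R$ remain occupied. Then relocate $l$ points of $S\setminus S'$ to the positions $R$. The positions $S'\setminus R$ remain occupied. So all $2l$ heights are bounded by (5). The final quantizer contains $S'$ and has distortion at most $D-u$.

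*Step 3: the case $n\le n_0$.* Assign to each $o\in O$ a *guard*, initially the nearest point of $S$. Since $|O|<n$, some point guards nothing. Relocate it to an element of $O$ not yet treated, and make it the new guard of that element. Repeat until all of $O$ is occupied.

By (1), the set of guards always has distortion at most $9D$. Hence we make at most $n_0$ relocations, of height at most $9D$, and finish with distortion at most $(1-\varepsilon/2)D$.

A sufficiently large $s(d,\varepsilon)$ covers all cases. □

### 3.3. A general annealing result

Let $\lambda$ be the uniform probability on either $\Lambda^n$ or $\Lambda_M^n$. Let $\pi_\beta$ be the probability proportional to $e^{-\beta D}\lambda$. Two states are *neighbours* if they differ in just one scalar coordinate, by $1/M$.

Put $\kappa=2d+3$. We call a Markov kernel $Q$ *admissible for $\beta$* if:

- **(A1)** $\pi_\beta Q=\pi_\beta$.
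- **(A2)** For neighbours $x,x'$, the measure $Q(x,\cdot)\wedge Q(x',\cdot)$ has mass at least $M^{-\kappa}$.
- **(A3)** For each $x$, the law $Q(x,\cdot)$ has a $\lambda$-density whose squared $L^2(\lambda)$ norm is at most $M^{\kappa n}$.

**Proposition 3.1.** *There is $C=C(d,\varepsilon)$ with the following property. Let $M=2^J\ge C(n/\eta)^2$ and $K\ge M^C$. At stage $j=0,\dots,J$, apply $K$ times a kernel admissible for $\beta=2^j$. From any initial state, the final state is $(\varepsilon,\eta)$-optimal with probability at least $1-\eta/2$.*

We write $H(\cdot\,|\,\cdot)$ for relative entropy. The main step shows that a law which loses little entropy gives little mass to poor quantizers.

**Lemma 3.3.** *Let $Q$ be admissible for $\beta\le M$, and let $s$ be as in Theorem 2.1. Suppose that $H(\mu|\pi_\beta)<\infty$, and put $\Delta=H(\mu|\pi_\beta)-H(\mu Q|\pi_\beta)$. For $a\ge(1+\varepsilon)D^*_{n_\varepsilon}$ and $b>0$,*

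$$\mu(a<D\le b)\le e^{2d}(nM^d)^s\Big(2e^{-\beta a/(sn)}+8sd\,M^{\kappa+1}e^{\beta sb/n}\Delta\Big).$$

*Proof.* Let $\varphi$ and $\psi$ be the square roots of the densities of $\mu$ and $\mu Q$ with respect to $\pi_\beta$. By (A1), both $\varphi(x)^2$ and $\psi(y)^2$ are probability densities with respect to $\pi_\beta(dx)Q(x,dy)$. The relative entropy of the first with respect to the second is $\Delta$. Relative entropy dominates the squared Hellinger distance, so

$$\int h\,d\pi_\beta\le\Delta,\qquad\text{where }h(x)=\int(\varphi(x)-\psi(y))^2Q(x,dy).\tag{6}$$

For neighbours $x,x'$, integration against $Q(x,\cdot)\wedge Q(x',\cdot)$ gives

$$(\varphi(x)-\varphi(x'))^2\le2M^\kappa\big(h(x)+h(x')\big).\tag{7}$$

The cube $[0,1)^{dn}$ is the disjoint union of the grids $v+\Lambda_M^n$, for $v\in[0,1/M)^{dn}$. Fix one of them, with $v=0$ in the discrete case.

For each state $x$ of this grid with $a<D(x)\le b$, take the relocations of Theorem 2.1. Round their targets to the grid, which changes any distortion by at most $2d/M$. Carry out each relocation by steps between neighbours, and erase loops. We obtain a path $x=z_0,\dots,z_\ell$, with $\ell\le sdM$, such that

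$$D(z_k)\le D(x)+\frac{sb}n+\frac{2d}M\quad\text{for all }k,\qquad D(z_\ell)\le D(x)-\frac a{sn}+\frac{2d}M.\tag{8}$$

Every $z_k$ differs from $x$ in at most $s$ points. Hence a given state lies on at most $(nM^d)^s$ of these paths.

By (7) and the Cauchy–Schwarz inequality,

$$\varphi(x)^2\le2\varphi(z_\ell)^2+8sd\,M^{\kappa+1}\sum_{k=0}^\ell h(z_k).$$

Multiply by $e^{-\beta D(x)}$. Use (8) and $\beta\le M$ to compare this weight with $e^{-\beta D(z_k)}$ in each term on the right. Sum over $x$, and in the continuous case integrate over $v$. The result follows from (6). □

*Proof of Proposition 3.1.* Put $t_j=(\kappa+2)\,2^{-j}n\log M$. By (A3) and convexity, the law $\mu$ of the chain at any positive time satisfies $\int(d\mu/d\lambda)^2d\lambda\le M^{\kappa n}$.

*The distortion cannot rise much.* Let $Q$ be the kernel of stage $j$ and $\beta=2^j$. For such a law $\mu$, and all $k$ and $b$,

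$$\mu Q^k(D>b+t_j)\le\mu(D>b)+2/M.\tag{9}$$

Indeed, the set where $d\mu/d\lambda>M^{(\kappa+1)n}$ has $\mu$-mass at most $M^{-n}$. The remaining part of $\mu$ on $\{D\le b\}$ is dominated by the invariant measure $M^{(\kappa+1)n}e^{\beta(b-D)}\lambda$. That measure gives mass at most $M^{-n}$ to $\{D>b+t_j\}$.

*The distortion falls from stage to stage.* Take $s=s(d,\varepsilon/3)$ and

$$A=\max\big(6/\varepsilon,\ (d+1)s^2+2s\big),\qquad a_j=At_j,\qquad a=\max\big((1+\varepsilon/3)D^*_{n_\varepsilon},\ \eta/2\big).$$

For large $C$ we have $a_0\ge2d>a$ and $a_J\le\eta/2$. Let $j^*$ be the first index with $a_{j^*}\le a$. We claim that, at the end of each stage $j\le j^*$,

$$\operatorname{Prob}\big(D>\max(a_j,a)+t_j\big)\le6j/M.\tag{10}$$

This is trivial for $j=0$. Assume it for $j-1$. Since $a_{j-1}+t_{j-1}+t_j\le5a_j$, inequality (9) gives

$$\operatorname{Prob}(D>5a_j)\le(6j-4)/M$$

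at each time of stage $j$.

At the start of this stage, $H(\mu|\pi_\beta)\le\kappa n\log M+\beta d\le M^2$. Thus one of its $K$ steps loses at most $M^2/K$ of relative entropy. At that time Lemma 3.3, used with $\varepsilon/3$, bounds the probability of $\{\max(a_j,a)<D\le5a_j\}$ by

$$e^{2d}M^{(d+1)s}\Big(2M^{-A(\kappa+2)/s}+\frac{8sd}K\,M^{\kappa+3+5sA(\kappa+2)}\Big).$$

This is at most $2/M$ when $C$ is large. Applying (9) from that time to the end of the stage proves (10).

For the stages after $j^*$ we use only (9). Outside an event of probability at most $6J/M\le\eta/2$, the final distortion is at most

$$a+\sum_{j\ge j^*}t_j\le a+\frac{2a}A\le(1+\varepsilon/3)\,a\le(1+\varepsilon)D^*_{n_\varepsilon}+\eta.\qquad\square$$

### 3.4. Proof of Theorem 2.3

By Proposition 3.1, it suffices to show that one iteration is admissible for $\beta=N/(2d)\in[1,M]$ when $M$ is large. Condition (A3) holds because every law on $\Lambda_M^n$ has density at most $M^{dn}$.

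*Condition (A1).* Given $x$, the retained batch is a Poisson process of intensity $Nr_x\mathbb P$. Its density with respect to the Poisson process of intensity $N\mathbb P$ is

$$\exp\Big(N\int(1-r_x)\,d\mathbb P\Big)\prod_{\xi\in\omega}r_x(\xi)=e^{\beta D(x)}\prod_{\xi\in\omega}r_x(\xi).$$

If $x$ has law $\pi_\beta$, its conditional law given $\omega$ is therefore proportional to $\prod_{\xi\in\omega}r_x(\xi)$. Each update of the learning phase is a Metropolis–Hastings step for this conditional law, and so preserves it.

*Condition (A2).* Let $x,x'$ be neighbours that differ in point $i$. Then $|r_x-r_{x'}|\le1/M$. Run both chains with the same samples, the same uniform variables for retention, the same gain and the same order.

The retained batches agree with probability at least $e^{-N/M}\ge e^{-2d}$. Given this, their size is at most $2N$ with probability at least $1/2$. Independently, with probability $1/(2Mn)$, the index $i$ comes first and $\gamma\in[1/(2M),1/M]$.

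On these events, consider proposing $x_i$ or $x_i'$ from either state. The exponent in $g_i$ has absolute value at most

$$\frac{2N}{d/M}\Big(\frac{1+\sqrt d}M\Big)^2\le16d.$$

Each such proposal thus has probability at least $e^{-16d}M^{-d}$. Moreover,

$$\prod_{\xi\in\omega}\frac{r_{x'}(\xi)}{r_x(\xi)}\ge(1-2/M)^{2N}\ge e^{-16d}.$$

So each chain is at $x'$ after the first update with probability at least $e^{-32d}M^{-d}$. We can couple them to meet there with this probability and to coincide afterwards. Since $n\le M$, the total probability of meeting is at least $M^{-d-3}$ for large $M$. □

### 3.5. Proof of Theorem 2.2

We first remove the reflections. For $y\in\mathbb R^{dn}$ let $x=F(y)$, and let $\Sigma(y)$ be the diagonal matrix of signs given by the right derivative of $F$. Let $b_\xi(y)$ be $\Sigma(y)$ times the vector whose $i$-th block is $\xi-x_i$ if $x_i$ wins $\xi$, and zero otherwise. Put $b=\int b_\xi\,\mathbb P(d\xi)$. Both $b_\xi$ and $b$ have norm at most $\sqrt d$.

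The noisy CLVQ has the law of $F(Y_k)$, where

$$Y_{k+1}=Y_k+\frac\gamma N\sum_{l=1}^Nb_{\xi_{k,l}}(Y_k)+\sqrt{\gamma/\beta}\,Z_k.\tag{11}$$

By Fubini's theorem, for almost every $y$ the winner is $\mathbb P$-almost surely unique. Hence $b=-\frac12\nabla(D\circ F)$ almost everywhere. Consider the diffusion

$$dY_t=b(Y_t)\,dt+\beta^{-1/2}dW_t,\tag{12}$$

which has a unique weak solution by Girsanov's theorem. By symmetry, $F(Y_t)$ is a Markov process on $\Lambda^n$. Let $Q$ be its kernel over time $1/M$. We check that $Q$ is admissible for $1\le\beta\le M$ and large $M$.

*Condition (A1).* Invariance of the Gibbs law is classical for a smooth periodic potential. Mollify $D\circ F$ with a radial kernel. The gradients converge boundedly and almost everywhere, so the transition laws converge in total variation by Girsanov's theorem. Invariance passes to the limit.

*Condition (A2).* Let $Y'$ start at a neighbour $x'$ of $x$. The process $Y_t'+(1-Mt)(x-x')$ starts at $x$, ends at $Y'_{1/M}$, and has drift of norm at most $\sqrt d+1$. Girsanov's theorem gives

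$$H\big(Q(x',\cdot)\,|\,Q(x,\cdot)\big)\le\frac\beta{2M}(2\sqrt d+1)^2\le\frac{9d}2.$$

By the Bretagnolle–Huber inequality, the common part of the two laws has mass at least $\frac12e^{-9d/2}\ge M^{-\kappa}$.

*Condition (A3).* Without drift, each coordinate of $F(Y_{1/M})$ is a reflected Gaussian with variance parameter at least $M^{-2}$. Its density is at most $2M$. The Girsanov density has second moment at most $e^{\beta d/M}\le e^d$. The squared norm in (A3) is therefore at most $e^d(2M)^{dn}\le M^{\kappa n}$.

Apply Proposition 3.1 with $K=M^C$, taking $C$ to be an integer. If (12) runs for time $K/M$ at each temperature, its reflected endpoint is $(\varepsilon,\eta)$-optimal with probability at least $1-\eta/2$. Appendix A shows that, for $\gamma=M^{-p}$ with $p=p(d,\varepsilon)$ large, the endpoints of (11) and (12) are within $\eta/2$ in total variation. The theorem follows with $q=C+p-1$. □

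## 4. About the asymptotics in the number of points

For the usual sources in quantization, the loss of $\varepsilon n$ points costs little and compact support is unnecessary.

**Corollary 4.1. Nonsingular sources.** *Let $\mathbb P$ be a distribution on $\mathbb R^d$ with a nonzero absolutely continuous part and a finite moment of order $2+\delta$, $\delta>0$. For every $\varepsilon$ and all large $n$, either algorithm, applied with suitable parameters to truncated and rescaled samples, returns an $n$-quantizer satisfying*

$$D(x)\le(1+\varepsilon)D_n^*$$

*with probability at least $1-1/n$. Its expected cost is at most $n^{C(d,\varepsilon,\delta)}$.*

*Proof.* Under these assumptions, Zador's theorem [9, Theorem 6.2] states that $n^{2/d}D_n^*$ has a positive finite limit. Hence $D^*_{n_{\varepsilon'}}/D_n^*\to(1-\varepsilon')^{-2/d}$ for each $\varepsilon'$.

Project the samples onto $[-L,L]^d$, where $L=n^{4/\delta}$. The displacement has $L^2$ norm $O(L^{-\delta/2})=O(n^{-2})$. So the projection changes $\sqrt{D(S)}$ by $o(n^{-1/d})$, uniformly in $S$.

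Rescale this cube to $\Lambda$ and apply either theorem with a small $\varepsilon'$ and $\eta=n^{-3}L^{-2}$. In the original units the additive error is $4n^{-3}=o(D_n^*)$. □

This covers the Gaussian, uniform and exponential sources studied numerically in [19].

No choice of gains in $[0,1]$ and batch sizes gives the same conclusion for the unmodified ACLVQ. Let $\mathbb P$ be uniform on $[0,\frac14]\cup[\frac34,1]$. Start with one point in the right interval and $n-1$ in the left. Every sample is won by a point in its own interval, so no point ever changes interval. The distortion stays at least $1/384$, although $D_n^*=O(n^{-2})$.

## 5. Some considerations in conclusion

Annealing succeeds in polynomial time because two scales agree. A poor quantizer can gain an amount of order $D/n$ by crossing a barrier of order $D/n$, and only a bounded number of points have to move. At a temperature of order $D/(n\log M)$, the barrier costs polynomial time and the gain outweighs the entropy. In the annealed ACLVQ, doubling the batch size passes through this temperature for every relevant value of $D$.

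The results have limits. The degree of the polynomial is very large, so the parameters in the theorems are not practical recommendations. The proof of Theorem 2.3 uses only properties (A1)–(A3), and does not measure the speed gained by centring the proposal at the ACLVQ step. We do not know whether $n_\varepsilon$ can be replaced by $n$ in Theorems 2.2 and 2.3 for arbitrary distributions, as it can for the exchange algorithms of [4, 7]. Nor do we know whether the degree can be made independent of $\varepsilon$ for bounded densities.

## Appendix A. Comparison with the diffusion

Let $\gamma=M^{-p}$. The total time is at most $K$, and $1\le\beta\le M$ throughout. We compare (11) and (12) with the Euler scheme obtained by using the exact drift $b$ in (11). Constants $C_d$ depend only on $d$.

*Sampling error.* Given the current state, let $\zeta$ be $\gamma$ times the difference between the batch drift and $b$. Then $\mathbb E\zeta=0$ and $|\zeta|\le2\gamma\sqrt d$. Let $\zeta'$ be an independent copy. If $4d\gamma M\le1$, the $\chi^2$ divergence of one step of (11) from one Euler step is

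$$\mathbb E\exp\big(\beta\langle\zeta,\zeta'\rangle/\gamma\big)-1\le(4d\gamma M)^2.$$

By the chain rule, the relative entropy of the whole trajectories is at most $16d^2M^2K\gamma$.

*Time discretization.* Let $Y_t$ be the Euler scheme interpolated with its Brownian motion. Let $\underline t$ be the last multiple of $\gamma$ not exceeding $t$. By Girsanov's theorem, the relative entropy of this process with respect to (12) is

$$\frac12\int\beta_t\,\mathbb E\,|b(Y_t)-b(Y_{\underline t})|^2\,dt.\tag{13}$$

The interval $[0,1/M]$, where $\beta=1$, contributes at most $2d/M$.

Now let $t\ge1/M$ and $r=\gamma^{1/4}$, and fix $\xi\in\Lambda$. Call $y$ *critical* if a coordinate of $x=F(y)$ is within $r$ of $\{0,1\}$, or if two of the distances $|x_i-\xi|$ differ by at most $2r$. If $y$ is not critical and $|y'-y|\le r$, then the winner and the signs are the same at $y$ and $y'$. In that case $|b_\xi(y')-b_\xi(y)|\le r$.

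Condition on the past at time $\underline t-1/M$. Without drift, the $n$ points of $F(Y_{\underline t})$ would be independent, each with density at most $(2M)^d$. The state would then be critical with probability at most $C_dn^2M^dr$. The Girsanov density on this time interval has second moment at most $e^d$. By the Cauchy–Schwarz inequality, the true probability is at most $C_dnM^{d/2}r^{1/2}$.

Also, Chebyshev's inequality gives $\operatorname{Prob}(|Y_t-Y_{\underline t}|>r)\le C_dnr^2$. Averaging over $\xi$ and using Jensen's inequality, we bound (13) by

$$\frac{2d}M+C_d\,KnM^{1+d/2}\gamma^{1/8}.$$

Recall that $K=M^C$ and $M\ge C(n/\eta)^2$. Take $C$ large and then $p$ large. By Pinsker's inequality, each of the two comparisons costs at most $\eta/4$ in total variation. □
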